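\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\sg}{\boldsymbol{\sigma}}

\begin{document}
\title{Entropy rate comparison is undecidable for every nontrivial discrete memoryless channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a memoryless channel with finite alphabets, and call it nontrivial if its output neither determines its input nor is independent of it. We prove that no algorithm decides whether two Markov sources, of arbitrary finite order and with rational transition probabilities, have the same output entropy rate over a nontrivial channel. The same holds for information rates. For all other channels both problems are decidable. The reduction does not use the values of the noise parameters. For instance, it turns a counter machine into one pair of binary sources whose output entropy rates over the binary symmetric channel agree at every crossover probability if the machine does not halt, and differ at every crossover probability other than $0,1/2,1$ if it does. When a nontrivial channel has a rational invertible matrix, the sources can be required to have strictly positive transition probabilities. The proofs rest on an exact series for the difference between the entropy rates of two algebraic measures.
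\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper asks for which noise models the entropy rate of a hidden Markov process can be known exactly. Our test of exactness is a modest one: we should be able to tell whether two sources give the same rate. We determine all discrete memoryless channels that pass this test.

Let $\{X_t\}$ be a stationary Markov source of finite order on $K=\{0,\dots,q-1\}$. Each letter is sent independently through a channel $W(y|x)$ with a finite output alphabet $L$. If $\mu$ is the law of the output, its block entropies and its entropy rate are
\begin{equation}
S_N(\mu)=-\sum_{y\in L^N}\mu(y)\log\mu(y),\qquad H(\mu)=\lim_{N\to\infty}\frac{S_N(\mu)}{N}.
\end{equation}
Logarithms are natural. The information rate between input and output is
\begin{equation}
\label{eq:info}
I=H(\mu)-\sum_{x\in K}\Pr[X_1=x]\,h_x ,
\end{equation}
where $h_x$ is the entropy of $W(\cdot|x)$.

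Blackwell \cite{B} wrote $H(\mu)$ as an integral over a simplex and suggested that it is an intrinsically complicated function of the model. It can be approximated to any accuracy \cite{Bi}. Under positivity assumptions it is analytic in the parameters \cite{HM}, and its low-noise Taylor coefficients can be found from finite blocks \cite{Z}. Exact formulas have been obtained by restricting the noise. Using the algebraic measures of \cite{FNS}, Marchand, Mulherkar and Nachtergaele \cite{MMN} found an explicit series for first-order sources when the only possible error is to receive the symbol $0$. One would like to know which noise models are tractable in this way, and whether they remain so when the source has a longer memory.

Some obstructions are known. Watanabe \cite{Wa} shows, for the erasure channel, that the entropy rate lacks a local compatibility property under embeddings into sources of higher order. He also reports a result of Mergen, that the entropy rate of a binary symmetric chain observed through a binary symmetric channel is differentially transcendental. Neither result concerns the existence of an algorithm for comparing rates. On the algorithmic side, Kiefer \cite{Ki} proved that the strict threshold problem for the total variation distance of hidden Markov models is undecidable. Elkouss and P\'erez-Garc\'{\i}a \cite{EP} proved that the capacity of finite-state channels is uncomputable. Both reductions are free to design an observation mechanism that hides the state of an automaton.

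Here the channel is prescribed and has no memory. It may be invertible and almost noiseless, so that it reveals something about every letter in which the source could store a state. We prove three results.
\begin{itemize}
\item Equality of output entropy rates, or of information rates, of rational sources of finite order is decidable exactly when the output of the channel determines the input or is independent of it (Theorem \ref{thm:class}). The entries of the channel may be arbitrary real numbers.
\item A counter machine can be encoded in one pair of sources for a whole family of channels at once. Apart from the input alphabet and one marked letter, the pair depends on the channel only through the number of values taken by a posterior probability (Theorem \ref{thm:main}). Thus it is also undecidable whether two entropy rates agree as functions of the noise.
\item For rational invertible channels other than permutations, undecidability persists for sources with strictly positive transition probabilities (Theorem \ref{thm:positive}). This covers the noise model of \cite{MMN} with rational error probabilities in $(0,1)$, under the positivity assumption made there. Only the order of the source is changed.
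\end{itemize}
The order of the sources is unbounded in all these results. We make no claim about sources of a fixed order, about comparison with a given rational number, or about continuous output alphabets.

Our sources do not try to prevent the channel from exposing their state. They carry many small signals in parallel, and differ only in a joint parity of these signals. Any output block that would disturb the computation annihilates one signal, and then the parity has no effect on the entropy. What survives is a sum of finite differences of $s\log s$, all of one sign, indexed by the accepting computations. The parity twist is similar in spirit to that of Cai, F\"urer and Immerman \cite{CFI}.

Section \ref{sec:setup} collects the facts we need about algebraic measures and counter machines. The sources are built in section \ref{sec:noise}. The entropy rate formula and the classification of channels are proved in section \ref{sec:formula}. Section \ref{sec:positive} treats strictly positive sources, and section \ref{sec:examples} gives consequences for formulas and series expansions, with examples.

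\section{Setup}
\label{sec:setup}
\subsection{Block sources and their algebraic measures}
A \emph{source} is a stationary irreducible Markov process of finite order on $K$, given by rational transition probabilities. A \emph{block source} is a stationary first-order chain on $K^m$, for some $m$, with a strictly positive rational transition matrix. The $m$ letters of a block pass through $W$ independently, and rates are then counted per block.

Let $\pi$ be the law of the output when the input letters are independent and uniform. We discard output letters of probability zero. For a function $f$ of finitely many input letters, put
\[
\hat f(y)=\mathbb{E}[f(X)\,|\,Y=y],
\]
again for independent uniform input. Means of functions always refer to this input. The input letters remain independent given the output. Hence
\begin{equation}
\label{eq:product}
\widehat{fg}=\hat f\,\hat g\qquad\text{if $f$ and $g$ depend on disjoint sets of positions.}
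\end{equation}

Let $A(x)$ be a row vector and $B(x)$ a column vector of the same size, with rational entries depending on $x\in K^m$. Suppose that both have mean zero and that $|A(x)B(x')|\le 1/2$ for all $x,x'$. Then
\begin{equation}
\label{eq:P}
P(x,x')=q^{-m}\big(1+A(x)B(x')\big)
\end{equation}
is strictly positive and doubly stochastic. Put $C(x)=B(x)A(x)$ and, for $y\in L^m$,
\[
G_y=\begin{pmatrix}1&\hat A(y)\\ \hat B(y)&\hat C(y)\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Multiplying the rank-one matrices $\binom{1}{B(x_t)}\,(1\;\;A(x_t))$ and taking conditional expectations shows that the output law is
\begin{equation}
\label{eq:mu}
\mu(y_1\dots y_N)=\pi(y_1\dots y_N)\;e^TG_{y_1}\cdots G_{y_N}e .
\end{equation}
This represents $\mu$ as an algebraic measure \cite{FNS} with matrices $E_y=\pi(y)G_y$. The formula also holds if the function $B$ changes with time and the first block is uniform. Every block is then still uniformly distributed.

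\subsection{Counter machines}
A two-counter machine has a finite set $Q$ of states, distinct initial and final states, and a finite set $\Sigma$ of instructions. An instruction leads from one state to another and increments, decrements or tests for zero one of the two counters. A word $w=a_1\dots a_n$ over $\Sigma$ is a \emph{path} if it leads from the initial to the final state. A path is \emph{accepting} if the counters start and end at zero, are never negative, and pass every zero test. The machine \emph{halts} if it has an accepting word. The set of machines that do not halt is not recursively enumerable \cite{Mi}. We add a zero test as a loop at the final state, so that a machine that halts has an accepting word of odd length.

Define integers $s_1(w),\dots,s_n(w)$ as follows. If $w$ is not a path, they are all zero. Otherwise consider the counter on which $a_j$ acts, and cut $w$ into segments at the zero tests of that counter.
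\begin{itemize}
\item If $a_j$ is a decrement, $s_j$ is the net change of the counter in the part of its segment before $a_j$.
\item If $a_j$ is an increment, $s_j$ is minus the net change in the part of its segment after $a_j$.
\item If $a_j$ is a zero test, $s_j=1$.
\end{itemize}
Detecting an illegal decrement by a vanishing product is an idea from the theory of polynomial automata \cite{BDSW}; see also \cite{Sc}. We use it in both directions of time.

\begin{lemma}
\label{lem:machine}
For a nonempty word $w$, the product $\prod_js_j(w)$ is positive if $w$ is accepting and zero otherwise. Moreover, with $d=6|Q|$, one can compute $\lambda,\rho\in\mathbb{Z}^d$ and integer matrices $M(a,v)$, for $a\in\Sigma$ and $v=\pm1$, such that for all $n\ge0$
\begin{equation}
\label{eq:machine}
\lambda^TM(a_1,v_1)\cdots M(a_n,v_n)\rho=\sum_{j=1}^nv_js_j(a_1\dots a_n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
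In an accepting word, $s_j$ is $1$, or the counter value before a decrement, or the counter value after an increment. So it is positive.

Conversely, suppose that no $s_j$ vanishes, and consider one segment for one counter. The running sum from the left is never decremented at zero. It therefore stays nonnegative, and the total change is at least zero. The same argument from the right shows that the total change is at most zero. Thus the counter is zero at the ends of every segment and nonnegative inside it, and $w$ is accepting.

Let $N_a$ be the $3\times3$ matrix that applies the instruction $a$ to row vectors $(1,n_1,n_2)$, a zero test acting as a reset to zero. Define $N'_a$ in the same way with increments and decrements interchanged. Write $e_0,e_1,e_2$ for the basis of $\mathbb{Z}^3$. If $a$ acts on counter $i$, let $Z_a$ be $e_ie_0^T$, $e_0e_i^T$ or $e_0e_0^T$ according as $a$ is a decrement, an increment or a test. Let $U_a$ be the $Q\times Q$ matrix unit of its change of state. Set
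\[
M(a,v)=\begin{pmatrix}U_a\otimes N_a& v\,U_a\otimes Z_a\\ 0&U_a\otimes (N'_a)^T\end{pmatrix},\quad
\lambda=\begin{pmatrix}e_{\rm initial}\otimes e_0\\0\end{pmatrix},\quad
\rho=\begin{pmatrix}0\\ e_{\rm final}\otimes e_0\end{pmatrix}.
\]
Each term on the left of (\ref{eq:machine}) uses the upper right block exactly once. The term that uses it at time $j$ is $v_js_j$.
\end{IEEEproof}

\section{Noise model and construction of the sources}
\label{sec:noise}
A channel is \emph{lossless} if each output letter can come from only one input letter, and \emph{useless} if $W(\cdot|x)$ does not depend on $x$. Otherwise it is \emph{nontrivial}. Put
\[
p_x(y)=\frac{W(y|x)}{\sum_{x'}W(y|x')},
\]
and call the number $p_0(y)$ the \emph{colour} of $y$. All that we use about the channel is the following.\\

\textit{Assumption 1:} There are exactly $r\ge2$ distinct colours, and at least one of them lies in $(0,1)$.\\

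\begin{lemma}
\label{lem:assumption}
After renaming the input letters, every nontrivial channel satisfies Assumption 1 for some $r$.
\end{lemma}
\begin{IEEEproof}
As $W$ is not lossless, some $p_x$ takes a value in $(0,1)$. If this $p_x$ is not constant, rename $x$ as $0$. Otherwise $p_x$ is a positive constant, so $p_{x'}<1$ everywhere for all $x'\ne x$. As $W$ is not useless, one of these $p_{x'}$ is not constant. It is positive somewhere, and we rename $x'$ as $0$.
\end{IEEEproof}

From now on we fix $q$, $r$ and a machine. Let $\Gamma=(\Sigma\times\{\pm1\})\cup\{\inn,\out\}$ be the set of \emph{commands}. A \emph{row} consists of $r$ palette positions $1,\dots,r$, one control position for each $\gamma\in\Gamma$, and $d$ pairs of memory positions. A row $z$ of colours is \emph{legal with command} $\gamma$ if $z_1,\dots,z_r$ are distinct, $z_\gamma=z_2$, and all other control positions and all memory positions have colour $z_1$. The palette lets us test legality without knowing what the colours are.

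\begin{lemma}
\label{lem:forms}
One can compute integer linear forms $\varphi_1,\dots,\varphi_J$ in two rows with the following property. For every set of $r$ real numbers and all rows $z,z'$ with entries in that set,
\[
\prod_{j=1}^J\varphi_j(z,z')\ne0\quad\Longleftrightarrow\quad z\text{ is legal and }z'=z.
\]
The product is unchanged if the control positions are permuted in the same way in both rows.
\end{lemma}
\begin{IEEEproof}
With $a,b$ ranging over the palette, take the forms
\begin{align*}
&z_a-z_b &&(a<b),\\
&z_p-z_a &&(p\text{ a memory position},\ a\ge2),\\
&z_\gamma-z_a &&(\gamma\in\Gamma,\ a\ge3),\\
&\textstyle\sum_{\gamma\in\Gamma}(z_\gamma-z_1)-n(z_2-z_1) &&(0\le n\le|\Gamma|,\ n\ne1),\\
&z'_p-z_p-z_a+z_b &&(p\text{ any position},\ a\ne b).
\end{align*}
None vanishes if $z$ is legal and $z'=z$. Conversely, suppose that none vanishes. By the first line the palette of $z$ lists all $r$ numbers. The second line then forces the memory positions to equal $z_1$. By the third each control position equals $z_1$ or $z_2$, and by the fourth exactly one equals $z_2$. If $z'_p\ne z_p$, then $z'_p=z_a$ and $z_p=z_b$ with $a\neq b$, which the last line excludes. The list is visibly invariant under permutations of $\Gamma$.
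\end{IEEEproof}

Put $k=2J+2$. A block is made of $k$ rows indexed by $\mathbb{Z}_k=\{0,\dots,k-1\}$, of $k+2$ selector positions indexed by $\mathbb{Z}_k\cup\{\inn,\out\}$, and of $k-1$ sign pairs indexed by $1,\dots,k-1$. Let $m$ be the total number of positions. Given $x\in K^m$, attach to each position a bit, equal to $1$ if the letter there is $0$ and to $0$ otherwise. The conditional expectation of this bit is the colour of the corresponding output letter. Let $x^i$ be the vector of bits in row $i$. We use the following functions of $x$.
\begin{itemize}
\item $\chi_i$, for $i\in\mathbb{Z}_k\cup\{\inn,\out\}$, is the indicator that selector bit $i$ is $1$ and all other selector bits are $0$.
\item $\xi_i\in\mathbb{Z}^d$ lists the differences of the two bits in each memory pair of row $i$.
\item $D_{i,\gamma}=x^i_\gamma-x^i_1$ for $\gamma\in\Gamma$.
\item $g_i=\prod_{j=1}^J\varphi_j(x^{i+2j-1},x^{i+2j})$. Its factors use disjoint pairs of rows, and none uses row $i$.
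\item $T_i$, for $1\le i<k$, is the difference of the two bits in sign pair $i$.
\end{itemize}
Finally, for $\sigma=\pm1$ put
\begin{equation}
\label{eq:twist}
T_0=\sigma\,T_1T_2\cdots T_{k-1}.
\end{equation}
This sign will be the only difference between the two sources.

For each $i\in\mathbb{Z}_k$ we introduce a \emph{track}, a copy of $\mathbb{R}^d$ with data $(\lambda_i,M_i,\rho_i)$. Track $0$ carries the data $(\lambda,M,\rho)$ of Lemma \ref{lem:machine}. For $i\ge1$, both $\lambda_i$ and $\rho_i$ are the first basis vector. We put $M_1(a,v)=v\,\mathrm{Id}$, and $M_i(a,v)=\mathrm{Id}$ for $i\ge2$. The vectors $A$ and $B$ have the track components
\begin{align}
A_i&=\delta\,g_i\Big(\chi_i\sum_{\gamma\in\Sigma\times\{\pm1\}}D_{i,\gamma}\,\xi_i^TM_i(\gamma)+\chi_{\inn}D_{i,\inn}\,\lambda_i^T\Big),\label{eq:A}\\
B_i&=\chi_i\,\xi_i+\chi_{\out}\,T_i\,g_i\,D_{i,\out}\,\rho_i.\label{eq:B}
\end{align}
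In each term the factors depend on disjoint positions, and at least one of them has mean zero. So $A$ and $B$ have mean zero. Choose a rational $\delta>0$ with $|A(x)B(x')|\le1/2$ for all $x,x'$ and both signs. Then (\ref{eq:P}) defines two block sources $P^\pm$, computed from $q$, $r$ and the machine alone. We write $\mu^\pm$ for their output laws and $G^\pm_y$ for their matrices.

The selectors have disjoint supports. Hence $C=BA$ is block diagonal, with blocks
\begin{equation}
\label{eq:C}
C_i=\delta\,\chi_i\,g_i\,\xi_i\xi_i^T\sum_{\gamma\in\Sigma\times\{\pm1\}}D_{i,\gamma}M_i(\gamma).
\end{equation}
By (\ref{eq:product}), $G_y^\sigma$ depends on $\sigma$ and on the sign pairs of $y$ only through the numbers $\hat T_i$, and $\hat T_i$ occurs only in $\hat B_i$. Also $\hat T_0=\sigma\hat T_1\cdots\hat T_{k-1}$.

Call $y\in L^m$ \emph{good} if all its rows have the same vector $z$ of colours and $z$ is legal. Otherwise call it \emph{bad}. A good block is an \emph{in-block}, a \emph{step} or an \emph{out-block} according as its command is $\inn$, a pair $(a,v)$, or $\out$.

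\begin{proposition}
\label{prop:blocks}
Suppose that Assumption 1 holds.
\begin{enumerate}[i.]
\item If $y$ is bad, there is a track $i$, determined by the rows of $y$, such that $\hat A_i=0$, $\hat C_i=0$, and $\hat T_i$ has coefficient zero in $\hat B_i$.
\item If $y$ is good, put $\theta=(z_2-z_1)\prod_j\varphi_j(z,z)\ne0$ and $\kappa=2z_1(1-z_1)$. For every track $i$,
\[
\begin{array}{llll}
\text{in-block:}&\hat A_i=\delta\theta\hat\chi_{\inn}\lambda_i^T,&\hat B_i=0,&\hat C_i=0,\\[2pt]
\text{step }(a,v):&\hat A_i=0,&\hat B_i=0,&\hat C_i=\delta\theta\kappa\hat\chi_iM_i(a,v),\\[2pt]
\text{out-block:}&\hat A_i=0,&\hat B_i=\theta\hat\chi_{\out}\hat T_i\rho_i,&\hat C_i=0.
\end{array}
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $z^i$ be the colours of row $i$. By (\ref{eq:product}), $\hat g_i=\prod_j\varphi_j(z^{i+2j-1},z^{i+2j})$. If $y$ is bad, Lemma \ref{lem:forms} gives $l$ and $j$ with $\varphi_j(z^l,z^{l+1})=0$. Thus $\hat g_{l-2j+1}=0$. Take the least $i$ with $\hat g_i=0$, and apply (\ref{eq:product}) to (\ref{eq:A})--(\ref{eq:C}).

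If $y$ is good, the memory bits are conditionally independent with mean $z_1$. So $\hat\xi_i=0$ and $\widehat{\xi_i\xi_i^T}=\kappa\,\mathrm{Id}$. Moreover $\hat g_i\hat D_{i,\gamma}$ equals $\theta$ if $\gamma$ is the command of $y$, and is zero otherwise. The table follows in the same way.
\end{IEEEproof}

\section{Entropy rate formula for the two sources}
\label{sec:formula}
We keep Assumption 1. A \emph{run} is a word $u=y_0y_1\dots y_ny_{n+1}$ consisting of an in-block, $n\ge0$ steps and an out-block. Let its steps have commands $(a_j,v_j)$, and call $w=a_1\dots a_n$ its instruction word. By Proposition \ref{prop:blocks},
\begin{equation}
\label{eq:run}
G^\sigma_{y_0}\cdots G^\sigma_{y_{n+1}}=\big(1+\omega^\sigma(u)\big)ee^T,\qquad
\omega^\sigma(u)=\hat A(y_0)\hat C(y_1)\cdots\hat C(y_n)\hat B(y_{n+1}).
\end{equation}
Only the last matrix depends on $\sigma$. Using (\ref{eq:machine}) we find
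\begin{equation}
\label{eq:omega}
\omega^\sigma(u)=c_0\hat T_0\sum_{j=1}^nv_js_j(w)+c_1\hat T_1\prod_{j=1}^nv_j+\sum_{i=2}^{k-1}c_i\hat T_i .
\end{equation}
Here the $\hat T_i$ are evaluated at $y_{n+1}$, and
\begin{equation}
\label{eq:ci}
c_i=c\prod_{j=1}^n\hat\chi_i(y_j),\qquad
c=\delta^{n+1}\hat\chi_{\inn}(y_0)\hat\chi_{\out}(y_{n+1})\prod_{j=0}^{n+1}\theta(y_j)\prod_{j=1}^n\kappa(y_j).
\end{equation}
Since $k$ is even and $\hat\chi_i\ge0$, we have $c_0c_1\cdots c_{k-1}\ge0$.

There are two kinds of \emph{moves} on a run. The first exchanges the letters at the control positions $(a_j,+1)$ and $(a_j,-1)$ in every row of the step $y_j$. It reverses $v_j$. The second exchanges the two letters of sign pair $i$ in $y_{n+1}$. It reverses $\hat T_i$ and $\hat T_0$. The moves are commuting involutions that preserve $w$ and $\pi(u)$. By the last part of Lemma \ref{lem:forms} they also preserve every $c_i$. An \emph{orbit} means an orbit of the group they generate.

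\begin{lemma}
\label{lem:difference}
Let $O$ be an orbit of runs with $n$ steps, and let $p=n+k-1$. There is $b_O\ge0$ such that, for every function $\psi$ that is smooth near the convex hull of $\{\omega^\pm(u):u\in O\}$,
\begin{equation}
\label{eq:difference}
\sum_{u\in O}\big[\psi(\omega^+(u))-\psi(\omega^-(u))\big]=b_O\,\psi^{(p)}(\zeta)
\end{equation}
for some $\zeta$ in that hull. If $b_O>0$, then the instruction word is accepting, $n$ is odd and $p$ is even. Every accepting word of odd length has an orbit with $b_O>0$.
\end{lemma}
\begin{IEEEproof}
Fix a run in $O$. Let $t_i$ be its value of $\hat T_i$ for $1\le i<k$, and put $t=t_1\cdots t_{k-1}$. Up to a positive factor, the left side of (\ref{eq:difference}) is
\[
\sum_{\sigma,v,\tau}\sigma\,\psi(\omega^\sigma),
\]
where $\sigma$, $v_1,\dots,v_n$ and $\tau_1,\dots,\tau_{k-1}$ range over $\pm1$, and $\hat T_i=\tau_it_i$ in (\ref{eq:omega}). Make the invertible change of variables
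\[
\tau_0=\sigma\prod_{i\ge1}\tau_i,\qquad v'_j=\tau_0v_j,\qquad \tau'_1=\tau_1\prod_jv_j,\qquad\tau'_i=\tau_i\quad(i\ge2).
\]
It gives
\[
\sigma=\tau_0^{\,n+1}\prod_jv'_j\prod_{i\ge1}\tau'_i,\qquad
\omega^\sigma=\sum_jv'_j\,c_0ts_j(w)+\sum_{i\ge1}\tau'_i\,c_it_i .
\]
If $n$ is even, the sum over $\tau_0$ vanishes and we take $b_O=0$.

Let $n$ be odd, and let $\beta_1,\dots,\beta_p$ be the $n$ numbers $c_0ts_j(w)$ together with the $k-1$ numbers $c_it_i$. The sum is twice a $p$-fold central difference of $\psi$, namely
\[
2\int_{-\beta_1}^{\beta_1}\!\!\cdots\!\int_{-\beta_p}^{\beta_p}\psi^{(p)}(\zeta_1+\dots+\zeta_p)\,d\zeta_p\cdots d\zeta_1=2^{p+1}\beta_1\cdots\beta_p\,\psi^{(p)}(\zeta).
\]
We have
\[
\beta_1\cdots\beta_p=c_0^{\,n-1}\,t^{\,n+1}\,(c_0c_1\cdots c_{k-1})\prod_js_j(w).
\]
By Lemma \ref{lem:machine} this is nonnegative, and it is zero unless $w$ is accepting.

Given an accepting $w$ of odd length, choose a run in which $z_1$ and all selector colours lie in $(0,1)$, and the two letters of each sign pair have different colours. Assumption 1 allows this. Then $t$ and all $c_i$ are nonzero, so $b_O>0$.
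\end{IEEEproof}

We will pass from $P^+$ to $P^-$ by changing the sign at one time after another. Put $\eta(s)=s\log s$. For $\sg\in\{\pm1\}^N$ and $y\in(L^m)^N$ define
\begin{equation}
\label{eq:Phi}
F^{\sg}(y)=e^TG^{\sigma_1}_{y_1}\cdots G^{\sigma_N}_{y_N}e,\qquad \Phi(\sg)=\sum_y\pi(y)\,\eta\big(F^{\sg}(y)\big).
\end{equation}
By (\ref{eq:mu}), $\pi F^{\sg}$ is a strictly positive probability distribution under which each block has law $\pi$. Its entropy is therefore
\begin{equation}
\label{eq:SPhi}
S_N(\pi)-\Phi(\sg).
\end{equation}
The next lemma shows that everything other than a run cancels exactly.

\begin{lemma}
\label{lem:cancel}
Let $\sg$ and $\sg'$ differ only at time $t$. On the set of words $y$ in which no run ends at time $t$, there is an involution $y\mapsto y^*$ with $\pi(y^*)=\pi(y)$ and $F^{\sg'}(y^*)=F^{\sg}(y)$.
\end{lemma}
\begin{IEEEproof}
$F^{\sg}(y)$ is an affine function of $\hat T_0(y_t),\dots,\hat T_{k-1}(y_t)$. Its coefficients involve neither $\sigma_t$ nor the sign pairs of $y_t$. We find a track $i$, determined by the rows of the blocks of $y$, whose coefficient is zero.

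If $y_t$ is bad, take the track given by Proposition \ref{prop:blocks}. If $y_t$ is an in-block or a step, take $i=0$. If $y_t$ is an out-block, let $y_s$ be the last earlier block that is not a step. It cannot be an in-block, since no run ends at $t$. If $y_s$ is bad, take the track that Proposition \ref{prop:blocks} gives for $y_s$. If $y_s$ is an out-block or does not exist, take $i=0$. In these last cases the track $i$ component of the row vector $e^TG_{y_1}\cdots G_{y_s}$ (of $e^T$, if $y_s$ does not exist) is zero. Steps keep it zero, so $\hat B_i(y_t)$ does not contribute.

If $i=0$, put $y^*=y$. Reversing $\sigma_t$ changes only $\hat T_0$. If $i\ge1$, let $y^*$ be obtained by exchanging the letters of sign pair $i$ in $y_t$. By (\ref{eq:twist}), this exchange together with the reversal of $\sigma_t$ changes only $\hat T_i$. In both cases the value of $F$ is preserved. The rows are untouched, so the map is an involution of the stated set.
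\end{IEEEproof}

Define
\begin{equation}
\label{eq:Delta}
\Delta_n=\sum_{\text{runs $u$ with $n$ steps}}\pi(u)\Big[\eta\big(1+\omega^+(u)\big)-\eta\big(1+\omega^-(u)\big)\Big].
\end{equation}

\begin{theorem}
\label{thm:main}
From $q\ge2$, $r\ge2$ and a two-counter machine one can compute doubly stochastic block sources $P^\pm$ with the following property. For every channel with $q$ input letters that satisfies Assumption 1 with $r$ colours,
\begin{equation}
\label{eq:formula}
S_N(\mu^-)-S_N(\mu^+)=\sum_{n=0}^{N-2}(N-n-1)\Delta_n,\qquad H(\mu^-)-H(\mu^+)=\sum_{n=0}^\infty\Delta_n .
\end{equation}
Here $\Delta_n>0$ if $n$ is odd and there is an accepting word of length $n$, and $\Delta_n=0$ otherwise. In particular, $H(\mu^+)=H(\mu^-)$ for all these channels if the machine does not halt, and $H(\mu^+)<H(\mu^-)$ for all of them if it halts.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:mu}) and (\ref{eq:run}), $1+\omega^\pm(u)=\mu^\pm(u)/\pi(u)>0$. For even $p\ge2$,
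\begin{equation}
\label{eq:eta}
\eta^{(p)}(s)=\frac{(p-2)!}{s^{p-1}}>0\qquad(s>0).
\end{equation}
Since $\pi$ is constant on orbits, the statement about $\Delta_n$ follows from Lemma \ref{lem:difference} with $\psi(s)=\eta(1+s)$.

Let $\sg$ and $\sg'$ differ only at $t$, with $\sigma_t=+1$. By Lemma \ref{lem:cancel}, only words $y=y'uy''$ with a run $u$ ending at $t$ contribute to $\Phi(\sg)-\Phi(\sg')$. Such a decomposition is unique. Put $F_1=F(y')F(y'')$, where the two factors carry the signs inherited from $\sg$. By (\ref{eq:run}), the two values of $F$ at $y$ are $F_1(1+\omega^\pm(u))$, and
\[
\eta\big(F_1(1+\omega)\big)=F_1\,\eta(1+\omega)+(1+\omega)\,\eta(F_1).
\]
The second term is affine in $\omega$, so by Lemma \ref{lem:difference} it cancels on each orbit. Also $\sum_{y',y''}\pi(y')\pi(y'')F_1=1$. Therefore
\[
\Phi(\sg)-\Phi(\sg')=\sum_{n\le t-2}\Delta_n .
\]
Summing over $t$ and using (\ref{eq:SPhi}) gives the first formula. The second follows on dividing by $N$, by monotone convergence.
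\end{IEEEproof}

We now return to sources on the alphabet $K$ itself.

\begin{theorem}
\label{thm:class}
Fix a channel $W$ with finite alphabets and real entries. Consider the problem of deciding whether two given rational sources of finite order have equal output entropy rates, and the same problem for information rates. If $W$ is lossless or useless, both problems are decidable. For every other $W$, both are undecidable, and the pairs with equal rates are not recursively enumerable.
\end{theorem}
\begin{IEEEproof}
Let $W$ be nontrivial. By Lemma \ref{lem:assumption}, Theorem \ref{thm:main} applies with some fixed $r$. Write the blocks of $P^\pm$ one after another, and insert the word $10^{m+1}1$ before each. A uniform random shift modulo $\ell=2m+3$ makes the resulting process on $K$ stationary.

A string of $m+1$ zeros occurs only inside an inserted word. The last $3\ell$ letters therefore determine the phase, the last complete block and the part of the current block already written. So the process is a source of order $3\ell$, and its rational transition probabilities can be computed.

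The phase has entropy $\log\ell$, which does not affect rates. Given the phase, the outputs of the inserted words are independent of everything else. The output entropy rates are thus
\[
\big(H(\mu^\pm)+(m+1)h_0+2h_1\big)/\ell .
\]
They are equal exactly when the machine does not halt. The two sources have the same one-letter marginal, so by (\ref{eq:info}) this is also true of their information rates.

If $W$ is useless, neither rate depends on the source. If $W$ is lossless, $I$ is the entropy rate of the source. This is an explicit rational combination of logarithms of primes, and these logarithms are linearly independent over $\mathbb{Q}$. So information rates can be compared.

For output entropy rates over a lossless channel, consider the vectors $c\in\mathbb{Q}^q$ for which $\sum_xc_xh_x$ is a rational combination of logarithms of primes. They form a subspace. A basis of it, with the corresponding combinations, is a finite piece of data depending only on $W$. With this data built in, (\ref{eq:info}) reduces the problem to linear algebra over $\mathbb{Q}$.
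\end{IEEEproof}

\section{Strictly positive sources}
\label{sec:positive}
The block sources of Theorem \ref{thm:main} are strictly positive, but the sources of Theorem \ref{thm:class} are periodic and have forbidden words. For invertible channels this can be avoided by allowing a block to begin at any time. The sources will now depend on the entries of the channel.

We first need patterns that keep blocks apart, both in the input and in the output. A \emph{window} is a stretch of $\ell$ consecutive letters of a sequence.

\begin{lemma}
\label{lem:frame}
Given $m$, one can compute $\ell$, disjoint sets $I_{\rm core},I_X,I_A,I_B\subset\{1,\dots,\ell\}$ with $|I_{\rm core}|=m$, and a pattern of letters $0,1$ on $I_X\cup I_A\cup I_B$, such that in every sequence:
\begin{enumerate}[i.]
\item two distinct windows that match the pattern on $I_X$ are disjoint;
\item if each of two distinct windows matches the pattern on $I_A$ or on $I_B$, then neither meets the core of the other.
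\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\ell=7h$. Put the first $h$ positions in $I_X$ with letter $0$, and the last $h$ in $I_X$ with letter $1$. Give each other position, independently and uniformly, one of the labels $X$, $A$, $B$, free, and one of the letters $0,1$. Consider two windows that overlap in $n$ positions, where $1\le n<\ell$.

If $n<2h$, an initial zero of the later window meets a final one of the earlier, so their $X$-patterns conflict. If $2h\le n<3h$, the initial zeros of the later window meet $h$ random positions. The $X$-patterns then fail to conflict with probability at most $(7/8)^h$.

If $n\ge3h$, the overlap identifies $n-2h$ pairs of random positions, and at least half of these pairs can be chosen disjoint. For a prescribed ordered pair of labels, each of them produces a conflict with probability $1/32$. We need conflicts for the five label pairs $XX,AA,AB,BA,BB$. Hence the probability that some required conflict is missing is at most
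\[
h(7/8)^h+5\sum_{j\ge h}(31/32)^{j/2},
\]
which tends to zero as $h\to\infty$.

With probability tending to one there are also $m$ free positions in $(3h,4h]$, and we take them as the core. An overlap of fewer than $3h$ positions misses both cores. So a suitable pattern exists, and exhaustive search finds it.
\end{IEEEproof}

\begin{theorem}
\label{thm:positive}
Let the channel matrix be square, rational and invertible, and not a permutation matrix. Then both problems of Theorem \ref{thm:class} are undecidable for rational sources of finite order in which every letter has positive probability after every past.
\end{theorem}
\begin{IEEEproof}
The channel is nontrivial, so the construction of section \ref{sec:noise} applies. Identify $L$ with $K$, and regard $A$ and $B$ as functions of the core of a window.

\emph{The modified weights.} Let $f_X$ be the indicator that an input window matches the pattern on $I_X$. By invertibility, the indicator of any output letter is $\hat f$ for a rational-valued function $f$ of one input letter. Taking products, we get functions $f_A,f_B$ of the positions $I_A,I_B$ such that $\hat f_A,\hat f_B$ are the indicators that the output matches the pattern on these sets. Put
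\[
A'=f_Xf_AA,\qquad B'=f_Xf_BB,\qquad C'=B'A'=f_Xf_Af_BC,
\]
and decrease $\delta$ so that $|A'(x)B'(x')|\le1/2$ always. For $x\in K^N$ let $x[t]$ be the window ending at $t$, and define
\begin{equation}
\label{eq:sliding}
f^{\sg}(x)=\prod_{t=2\ell}^N\big(1+A'(x[t-\ell])\,B'(x[t])\big),\qquad F^{\sg}=\widehat{f^{\sg}},
\end{equation}
where factor $t$ uses the sign $\sigma_t$.

Expand the product. By Lemma \ref{lem:frame}.i, a term vanishes if it involves two distinct overlapping windows. Thus $f^{\sg}$ is the sum, over all families of \emph{chains} on disjoint intervals, of the product of their weights. A chain consists of at least two adjacent windows, and its weight is $A'C'\cdots C'B'$, evaluated on those windows in order. By (\ref{eq:product}), $F^{\sg}$ has the same expansion with weights $\hat A'\hat C'\cdots\hat C'\hat B'$.

Both end factors of a chain have mean zero, and fixing one input letter affects at most one of them. Hence $q^{-N}f^{\sg}$ is a probability distribution with uniform one-letter marginals. Its output law is $\pi F^{\sg}$, and (\ref{eq:SPhi}) holds with $\Phi$ defined as in (\ref{eq:Phi}).

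\emph{Changing one sign.} Call an output window \emph{framed} if it matches the pattern on $I_A$ or on $I_B$. On other windows $\hat A'$, $\hat B'$ and $\hat C'$ all vanish. By Lemma \ref{lem:frame}.ii, changing the core of a framed window changes neither the set of framed windows nor the contents of any other framed window.

A run now means a sequence of adjacent framed windows whose cores form a run. Its chain has weight $\omega^\sigma(u)$ as in (\ref{eq:omega}), with $c$ multiplied by a nonnegative factor that does not depend on the cores. This factor is positive for a suitable choice of the letters outside the cores. So Lemma \ref{lem:difference} still holds.

Let $\sg$ and $\sg'$ differ only at $t$, with $\sigma_t=+1$. The words in which no run ends at $t$ cancel as in Lemma \ref{lem:cancel}. Indeed, choose the track $i$ by inspecting the windows ending at $t,t-\ell,\dots$ as in that proof, and take $i=0$ if an unframed window is reached. A chain with nonzero weight cannot begin at a step, so $\hat T_i$ has coefficient zero in every chain ending at $t$. If $i\ge1$, the window at $t$ is framed, and exchanging a sign pair in it affects no other framed window.

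Now let $y=y'uy''$ with a run $u$ ending at $t$. By Proposition \ref{prop:blocks}, the only chain that uses a window of $u$ and can have nonzero weight is the chain of $u$ itself. The two values of $F$ are therefore
\[
F_0+F_1\,\omega^\pm(u),\qquad F_1=F(y')F(y'')>0,
\]
where $F_0$ and $F_1$ do not depend on $\sigma_t$ and are constant on the orbit $O$ of $u$. Apply Lemma \ref{lem:difference} to $\psi(s)=\eta(F_0+F_1s)$. An orbit with $b_O=0$ contributes nothing to $\Phi(\sg)-\Phi(\sg')$. By (\ref{eq:eta}), any other orbit contributes
\begin{equation}
\label{eq:gain}
\pi(y')\pi(u)\pi(y'')\;b_O\,\frac{(p-2)!\,F_1^{\,p}}{(F_0+F_1\zeta)^{p-1}}>0 .
\end{equation}
If the machine does not halt, it follows that $\Phi$ does not depend on the signs.

If it halts, fix one orbit with $b_O>0$, whose runs have $n_1$ letters. At most $n_1+2\ell$ factors of (\ref{eq:sliding}) involve a letter of $u$, and each is at most $3/2$. Hence $F_0+F_1\zeta\le(3/2)^{n_1+2\ell}F_1$. So (\ref{eq:gain}) is at least $\alpha\,\pi(y')\pi(y'')F_1$, where $\alpha>0$ does not depend on $N$, $t$, $\sg$, $y'$ or $y''$. Summing over $y'$ and $y''$ gives $\Phi(\sg)-\Phi(\sg')\ge\alpha$ whenever $t\ge n_1$.

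Let $\nu_N^\pm$ be the output laws for the two constant sign sequences. We have shown that their entropies are equal if the machine does not halt, and differ by at least $\alpha(N-n_1)$ if it does.

\emph{Passing to stationary sources.} For each constant sign define a matrix $U$ on words of length $2\ell-1$ by
\[
U(x_1\dots x_{2\ell-1},\,x_2\dots x_{2\ell})=q^{-1}\big(1+A'(x[\ell])B'(x[2\ell])\big),
\]
with all other entries zero. It is rational and primitive. Since $q^{-N}f^{\sg}$ has total mass one, the entries of every power of $U$ sum to $q^{2\ell-1}$. Its Perron eigenvalue is thus $1$, with a positive rational right eigenvector $V$. The matrix $U(s,s')V(s')/V(s)$ defines a source of order $2\ell-1$ in which every letter has positive probability after every past.

The law of $N$ letters of this source agrees with $q^{-N}f^{\sg}$ up to a factor bounded above and below, uniformly in $N$. The same is then true of its output law $\nu^\pm$ and of $\nu_N^\pm$. By the Shannon--McMillan theorem, $-N^{-1}\log\nu^\pm(Y_1\dots Y_N)\to H(\nu^\pm)$ in $L^1(\nu^\pm)$. The bounded ratio implies that the entropy of $\nu_N^\pm$, divided by $N$, tends to $H(\nu^\pm)$. Hence $H(\nu^+)=H(\nu^-)$ exactly when the machine does not halt.

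The same argument, with the ergodic theorem for letter frequencies, shows that both stationary sources have uniform one-letter marginals. The statement for information rates follows from (\ref{eq:info}).
\end{IEEEproof}

\section{Formulas and expansions in the noise parameters}
\label{sec:examples}
The binary symmetric channel with crossover probability $\epsilon$ has the colours $\epsilon$ and $1-\epsilon$. It satisfies Assumption 1 with $r=2$ whenever $\epsilon\notin\{0,1/2,1\}$. For a binary block source $P$, let $H_P(\epsilon)$ be the output entropy rate. Theorem \ref{thm:main} uses the same sources for all $\epsilon$, so it gives information about $H_P$ as a function.

We use the following result of Han and Marcus \cite[Theorem 1.1]{HM}. Suppose that a transition matrix depends analytically on a parameter. The entropy rate of a function of the chain is then analytic at every parameter value at which each column is zero or strictly positive, and each output symbol has a preimage with a strictly positive column. Applied to the chain of input--output pairs, this shows that $H_P$ is analytic on $[0,1]$, including at $\epsilon=0$. In particular, for a machine that does not halt, $H_{P^+}=H_{P^-}$ on the whole interval.

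\begin{corollary}
\label{cor:formulas}
For binary block sources and the binary symmetric channel the following hold.
\begin{enumerate}[i.]
\item Consider any class of finite expressions for functions of $\epsilon$ whose valid identities are recursively enumerable. No algorithm converts every $P$ into an expression for $H_P$ in that class.
\item There is no computable function $n(P,P')$ such that $H_P=H_{P'}$ whenever their Taylor series at $\epsilon=0$ agree through order $n(P,P')$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
An algorithm as in i, applied to $P^\pm$, would let us enumerate the machines that do not halt.

For ii, take a machine that halts, and let $n_0$ be the length of its shortest accepting word. For this channel $\kappa=2\epsilon(1-\epsilon)$. By (\ref{eq:run}) and Proposition \ref{prop:blocks}, there is a constant $R$, independent of $\epsilon$ and $n$, such that $|\omega^\pm(u)|\le R^{n+1}\epsilon^n$ for all runs with $n$ steps. For small $\epsilon$ and $n\ge1$ this is at most $1/2$. Since $|\eta'|\le2$ on $[1/2,3/2]$, (\ref{eq:Delta}) gives $\Delta_n\le4R^{n+1}\epsilon^n$. Also $\Delta_n=0$ for $n<n_0$. By (\ref{eq:formula}),
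\[
0<H_{P^-}(\epsilon)-H_{P^+}(\epsilon)=O(\epsilon^{n_0})\qquad(\epsilon\downarrow0).
\]
The two functions differ, but their Taylor series agree below order $n_0$. A function as in ii would therefore satisfy $n(P^+,P^-)\ge n_0$, and a finite search would decide whether a machine halts.
\end{IEEEproof}

We close with two more families of channels.

\subsubsection{Example 1}
In the noise model of \cite{MMN}, the letter $0$ is received correctly, and a letter $a\ne0$ turns into $0$ with probability $\epsilon_a\in(0,1)$. The output $0$ has colour $1/(1+\sum_{a\ne0}\epsilon_a)$, and every other output has colour $0$. Thus $r=2$, and for each $q$ one pair of sources works for all values of the $\epsilon_a$. For $q=2$ it is the same pair as for the binary symmetric channel. The channel matrix is triangular with nonzero diagonal, so Theorem \ref{thm:positive} applies when the $\epsilon_a$ are rational. Consequently no effective extension of the series in \cite{MMN} to positive sources of all orders can come with a test for equality.

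\subsubsection{Example 2}
The binary erasure channel with erasure probability in $(0,1)$ has the colours $0$, $1/2$ and $1$, so $r=3$. Next consider antipodal binary signals in Gaussian noise, with the output quantized into $r\ge2$ intervals of positive length. The likelihood ratio is strictly monotone, so there are $r$ distinct colours, all in $(0,1)$. For a given machine and a given $r$, one pair of sources therefore works for every finite positive signal-to-noise ratio and every choice of the thresholds.

\end{document}
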